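# Account Location Measured from the Worst Solution: The Exact Error of the Strong Relaxation and a Matching Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm chooses at most $K$ bank accounts to maximize the value of its float less the fixed costs of the accounts. Cornuejols, Fisher and Nemhauser bounded the relative errors of the greedy heuristic and the strong linear programming relaxation by $1/e$. They measured from an easily computed reference value, and remarked that the ideal reference would be the value of the worst feasible solution. We carry out the analysis for the ideal reference. The error of the greedy heuristic can then approach one, and the role of $1/e$ passes to
$$\theta=(e-1)\ln\frac{e}{e-1}=0.788\ldots$$
For a firm that already holds one account, we find the exact worst-case error $\theta_K$ of the strong relaxation for every $K\ge2$, and show that $\theta_K\to\theta$. For the original problem we give a deterministic polynomial-time heuristic whose error is less than $\theta$. Under the exponential time hypothesis, no polynomial-time heuristic guarantees a constant error below $3/4$. Under an unproved hypothesis on planted constraint satisfaction problems, $\theta$ is best possible.

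---

A firm that pays clients in many cities can gain from drawing its checks on banks where they clear slowly. Let $I=\{1,\dots,m\}$ be the clients and $J=\{1,\dots,n\}$ the possible account locations. Let $c_{ij}$ be the value of paying client $i$ from location $j$, and let $d_j$ be the fixed cost of an account at $j$. Problem (P) of Cornuejols, Fisher and Nemhauser [8] is to maximize
$$v(S)=\sum_{i\in I}\max_{j\in S}c_{ij}-d(S),\qquad S\subseteq J,\quad 1\le|S|\le K, \tag{1}$$
where $d(S)=\sum_{j\in S}d_j$ and $K\le n$. The data may have either sign, so (P) includes uncapacitated plant location with a limit on the number of plants. We write $z$ for the optimal value. The strong relaxation is
$$z_{\rm LP}=\max\Big\{\sum_{i,j}c_{ij}x_{ij}-\sum_jd_jy_j\ :\ \sum_jx_{ij}=1,\ \ 0\le x_{ij}\le y_j\le1,\ \ 1\le\sum_jy_j\le K\Big\}. \tag{2}$$
Its value equals that of the Lagrangian dual studied in [8].

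Since $z$ may be negative, errors in [8] are divided by the distance to the reference value $z_R=\sum_i\min_jc_{ij}-K\max_jd_j$. On this scale both the greedy heuristic and $z_{\rm LP}$ have worst-case error $[(K-1)/K]^K<1/e$. The authors observe that the reference should ideally be the least value $z_W$ of a feasible solution, but they do not pursue this. The difference matters. One expensive location pushes $z_R$ far down, and a solution may then have a small error although it is almost the worst one available. We ask what can be guaranteed when $z_R$ is replaced by $z_W$.

Measuring from the worst solution is now known as differential approximation; see Ausiello, D'Atri and Protasi [3], Zemel [20], and Demange and Paschos [9]. We know of no earlier bound below one for (P) in this measure when both fixed costs and the limit $K$ are present. The nearest results are of three kinds.

First, the limit may be dropped. Ageev and Sviridenko [1] then obtain error $0.172$ with the reference $\sum_i\min_jc_{ij}-d(J)$, for $d\ge0$. The algorithm of Buchbinder et al. [6] gives error $1/2$ with the ideal reference.

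Second, one may apply algorithms for nonnegative submodular functions under constraints, such as those of [5] and [2]. To make $v$ nonnegative one must subtract its minimum over all sets, including the infeasible ones. That minimum can lie far below $z_W$.

Third, there are bounds that treat the revenue and the cost of an optimal solution separately [11, 14, 19], and bounds that depend on curvature [7]. These give no uniform bound in our measure. For instance, adding a large amount both to $d_j$ and to a revenue that only $j$ can earn weakens the separate bounds, although it changes no objective value.

Our heuristic interchanges locations according to a modified objective and then drops about half of them. Modified objectives for covering problems come from Filmus and Ward [12], and were adapted to linear terms in [19]. Bodek and Feldman [4] follow a local search of this kind by random deletions. The new element here is an inequality that compares the result with the strong relaxation and with two feasible solutions, which take the place of the unknown $z_W$.

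There are four sections. In §1 we define the errors and show that the bounds of [8] do not survive the change of reference. §2 states the heuristic. §3 analyzes the heuristic and the relaxation together, and gives examples on which the analysis of the relaxation is exact. §4 proves conditional lower bounds for all polynomial-time methods.

## 1. The Ideal Measure of Error

For a feasible set $S$ and an upper bound $\bar z\ge z$, define
$$G=\frac{z-v(S)}{z-z_W},\qquad H=\frac{\bar z-z}{\bar z-z_W}.$$
An error is taken to be zero when its denominator vanishes. Both errors depend on the data only through the objective values and $\bar z$. Since $z_W\le v(S)\le z\le\bar z$, the single inequality
$$\bar z-v(S)\le\gamma\,(\bar z-z_W),\qquad 0\le\gamma\le 1, \tag{3}$$
implies both $G\le\gamma$ and $H\le\gamma$. Following [8], we call a method *good* if the supremum of its error is less than one.

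**PROPOSITION 1.** *In the ideal measure the greedy heuristic for* (P) *is not good. This remains true if it is tried from every first location and followed by improving single additions, deletions and interchanges. The bound $z_{\rm LP}$ is not good either.*

**PROOF.** The first example resembles one in [14]. Let $m=K\ge3$, $n=K+1$ and $0<\epsilon\le1/K$. Location $j\le K$ has $c_{jj}=1+\epsilon$, all other entries zero, and $d_j=\epsilon$. Location $K+1$ has every entry equal to $1+\epsilon$ and fixed cost $(K-2)(1+\epsilon)$.

A set of $s$ of the first $K$ locations has value $s$. Together with location $K+1$ it has value $2+2\epsilon-s\epsilon$. Thus $z=K$ and $z_W=1$. Whatever its first location, the greedy heuristic holds $K+1$ after at most two steps and then stops. No improving move removes $K+1$. Hence $G\ge(K-2-2\epsilon)/(K-1)$, which tends to one.

For the relaxation let $K=2$, $n=4$ and $d_j=2$ for all $j$. Let the rows of $C=(c_{ij})$ be the six 0-1 vectors with two ones. Every feasible set has value $1$, while $y_j=1/2$ gives $z_{\rm LP}\ge2$. Thus $H=1$. Q.E.D.

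The second example depends on the requirement that some account be opened, and one branching step repairs it. We therefore introduce problem (P⁰), in which the firm has a *standing account* $0$, with values $c_{i0}$ and no cost, and may open at most $K$ more:
$$v(S)=\sum_{i\in I}\max_{j\in S\cup\{0\}}c_{ij}-d(S),\qquad S\subseteq J,\quad 0\le|S|\le K.$$
Its strong relaxation is (2) with a variable $x_{i0}\ge0$ added for each client and with the lower bound on $\sum_j y_j$ removed. The symbols $z$, $z_W$ and $z_{\rm LP}$ always refer to the problem under discussion.

**PROPOSITION 2.** (a) *Every instance of* (P⁰) *can be written as an instance of* (P) *with the same $K$ and the same set of objective values.*

(b) *Requiring $j\in S$ in* (P) *gives, up to an additive constant, an instance of* (P⁰) *with limit $K-1$. Its worst value is at least that of* (P).

**PROOF.** For (a), add location $0$ to $J$ with $d_0=0$, and replace each $c_{ij}$ by $\max(c_{ij},c_{i0})$. A set $S$ then has the old value of $S\setminus\{0\}$. For (b), make $j$ the standing account. All solutions of the subproblem are feasible in (P). Q.E.D.

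For (P), let $z_B$ be the largest of the $n$ values obtained from (2) by fixing one variable $y_j$ at $1$. Then $z\le z_B\le z_{\rm LP}$.

## 2. A Covering Form and the Interchange-Drop Heuristic

In this section we treat (P⁰) with $K\ge2$. For a client $i$, let $c_{i0}=\gamma_0<\gamma_1<\dots<\gamma_p$ list $c_{i0}$ and the distinct larger entries of row $i$. For $l=1,\dots,p$, form the set $A=\{j:c_{ij}\ge\gamma_l\}$ and give it the weight $w_A=\gamma_l-\gamma_{l-1}$. All clients together produce a list of at most $mn$ sets, and
$$v(S)=v(\emptyset)+\sum_{A:\,A\cap S\ne\emptyset}w_A-d(S). \tag{4}$$
For fixed $y$, the relaxation is solved by serving each client from its locations in decreasing order of value. Writing $y(A)=\sum_{j\in A}y_j$, we obtain
$$z_{\rm LP}=v(\emptyset)+\max\Big\{\sum_Aw_A\min(1,y(A))-\sum_jd_jy_j\ :\ 0\le y_j\le1,\ y(J)\le K\Big\}. \tag{5}$$

Let $a=1-1/K$ and define
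$$\alpha=\alpha_K=\max_{r\in\{0,\dots,K\}}\frac{1-a^r-(r/K)(1-a^K)}{a^K},\qquad\theta_K=1-\alpha_K. \tag{6}$$
Fix a maximizing $r$. The numerator is strictly concave in $r$ and vanishes at $0$ and $K$, so $\alpha>0$ and $1\le r\le K-1$. Put $\beta=r/K-\alpha$. The inequality $a^r\ge1-r/K$ gives $\beta\ge0$.

A random $r$-subset of a $K$-set misses $N$ specified elements with probability
$$p_N=\binom{K-N}{r}\Big/\binom Kr .$$
Set $\psi_0=0$ and $\psi_N=1-p_N-\beta$ for $1\le N\le K$. In particular $\psi_1=\alpha$. The following lemma supplies the weights of the modified objective. Its recurrence is Stein's equation for the binomial distribution; see Ehm [10].

**LEMMA 1.** *There are numbers $\alpha=\delta_0=\delta_1\ge\delta_2\ge\dots\ge\delta_{K-1}\ge0$ such that*
$$(K-N)\,\delta_N-(K-1)N\,\delta_{N-1}=K(\alpha-\psi_N),\qquad N=0,\dots,K. \tag{7}$$

The symbols $\delta_{-1}$ and $\delta_K$ have zero coefficients in (7). We set $\delta_{-1}=\alpha$ and $\delta_K=0$.

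**PROOF.** The equations for $N=0,\dots,K-1$ determine $\delta_0,\dots,\delta_{K-1}$ in turn, and the first two give $\delta_0=\delta_1=\alpha$.

To verify the last equation, let $\pi_N=\binom KNK^{-N}a^{K-N}$. Since $\pi_N(K-N)=\pi_{N+1}(K-1)(N+1)$, the left sides of (7), weighted by $\pi_N$, sum to zero. Now $\pi_N$ is the probability that $N$ elements of a $K$-set are marked when each is marked independently with probability $1/K$. An $r$-subset has no marked element with probability $a^r$, so $\sum_N\pi_Np_N=a^r$. By (6),
$$\sum_N\pi_N\psi_N=1-a^r-\beta(1-a^K)=\alpha a^K+\alpha(1-a^K)=\alpha .$$
The weighted right sides therefore also sum to zero, and the equation for $N=K$ follows from the others. As $p_K=0$, it reads $(K-1)\delta_{K-1}=1-r/K$. Hence $\delta_{K-1}\ge0$.

It remains to show that $\xi_N=\delta_{N-1}-\delta_N$ is nonnegative for $1\le N\le K-1$. We know that $\xi_1=0$. Subtracting equation $N+1$ from equation $N$ gives
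$$K\delta_N+(K-N-1)\xi_{N+1}-(K-1)N\xi_N=K(p_N-p_{N+1}),\qquad 1\le N\le K-1.$$
A second subtraction gives, for $2\le N\le K-1$,
$$2K\xi_N+(K-1)(N-1)(\xi_N-\xi_{N-1})+(K-N-1)(\xi_N-\xi_{N+1})=K(p_{N-1}-2p_N+p_{N+1}).$$
The right side is nonnegative, because $p_N-p_{N+1}=\binom{K-N-1}{r-1}/\binom Kr$ is nonincreasing in $N$. If the least of $\xi_1,\dots,\xi_{K-1}$ were negative, it would occur at some $N\ge2$ and would make the left side negative. Q.E.D.

Enlarge $J$ to $J^+$ by adding $K$ dummy locations, which cost nothing and belong to no set $A$. Every subset of $J^+$ with at most $K$ elements represents a feasible solution. For a $K$-subset $Y$ of $J^+$, define
$$\Phi(Y)=\sum_Aw_A\big(\delta_0+\dots+\delta_{|A\cap Y|-1}\big)-\alpha\,d(Y),$$
where an empty sum is zero. Let $\Delta(Y)$ be the largest increase of $\Phi$ obtainable by one interchange, or zero if no interchange increases $\Phi$.

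For a set $X$ with $|X|=s\ge r$, let $v_r(X)$ be the average of $v$ over the $r$-subsets of $X$. By (4),
$$v_r(X)=v(\emptyset)+\sum_Aw_A\left[1-\binom{s-|A\cap X|}{r}\Big/\binom sr\right]-\frac rs\,d(X). \tag{8}$$

**The Interchange-Drop Heuristic** (with tolerance $\epsilon>0$)

*Step 1.* Let $Y^0$ consist of the $K$ dummies, and let $M=\lceil K^2/\epsilon\rceil$.

*Step 2.* For $l=0,\dots,M-1$, obtain $Y^{l+1}$ from $Y^l$ by an interchange that increases $\Phi$ the most. If $\Delta(Y^l)=0$, set $Y^{l+1}=Y^l$.

*Step 3.* Among $Y^0,\dots,Y^{M-1}$, choose a set $Y$ for which $\Delta(Y)$ is least. Set $X=Y$.

*Step 4.* While $|X|>r$, drop from $X$ a location $j$ that maximizes $v_r(X\setminus\{j\})$. Then return $S=X\cap J$.

The running time is polynomial in the size of the data and $1/\epsilon$, and no linear program is solved. For $|X|>r$, the number $v_r(X)$ is the average of $v_r(X\setminus\{j\})$ over $j\in X$. Step 4 therefore ensures that
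$$v(S)\ge v_r(Y). \tag{9}$$

To illustrate, take $K=4$. Then $r=2$, $\alpha=49/162$ and $(\delta_0,\dots,\delta_3)=(49,49,39,27)/162$. Step 2 gives full credit for covering a set twice and reduced credit for covering it more often. Step 4 keeps two of the four locations.

## 3. Analysis of the Heuristic and the Strong Relaxation

A special case explains formula (6). Suppose that $v(\emptyset)=0$, that the weights $w_A$ sum to one, and that an optimal $y$ spreads $K$ units thinly with $y(A)=1$ for every $A$. Suppose also that the fixed cost of $y$ is $1-a^K$, so that $z_{\rm LP}=a^K$. Then $s$ locations drawn in proportion to $y$ have expected value about $1-a^s-(s/K)(1-a^K)$. This vanishes at $s=0$ and at $s=K$, and the best intermediate $s$ recovers the fraction $\alpha_K$ of $z_{\rm LP}$.

The next lemma shows that no instance is worse than this one. The three coefficients on its right side are nonnegative and sum to one.

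**LEMMA 2.** *In* (P⁰) *with $K\ge2$, every $K$-subset $Y$ of $J^+$ satisfies*
$$v_r(Y)+K\Delta(Y)\ \ge\ \alpha\,z_{\rm LP}+\beta\,v(Y)+(1-r/K)\,v(\emptyset). \tag{10}$$

**PROOF.** By subtracting a constant we may assume that $v(\emptyset)=0$. Let $y$ be optimal in (5), and extend it to the dummies so that $0\le y_j\le 1$ and $y(J^+)=K$. Put
$$\omega=\sum_{k\notin Y}y_k=\sum_{j\in Y}(1-y_j)\le K .$$
Give the interchange of $j\in Y$ with $k\notin Y$ the weight $(1-y_j)y_k/\omega$. If $\omega=0$, let all weights be zero. Let $\Gamma$ be the weighted sum of the resulting changes in $\Phi$. The weights sum to $\omega$, so $\Gamma\le K\Delta(Y)$.

The fixed costs contribute $-\alpha\big(\sum_jd_jy_j-d(Y)\big)$ to $\Gamma$. Write the contribution of a set $A$ as $w_A\Gamma_A$, and put
$$N=|A\cap Y|,\qquad\mu=y(A\cap Y),\qquad\nu=y(A\setminus Y),\qquad\lambda=\mu+\nu=y(A).$$
The interchanges in which both locations belong to $A$ have total weight $\tau=\nu(N-\mu)/\omega$, where $\tau=0$ if $\omega=0$. Those that raise $N$ have total weight $\nu-\tau$, and those that lower it have total weight $N-\mu-\tau$. Hence
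$$\Gamma_A=(\nu-\tau)\delta_N-(N-\mu-\tau)\delta_{N-1}=\lambda\delta_N-N\delta_{N-1}+(\mu+\tau)(\delta_{N-1}-\delta_N). \tag{11}$$

We claim that $\mu+\tau\ge\lambda N/K$. If $\omega=0$, then $\lambda=\mu$ and the claim is clear. Otherwise $\nu\le\omega=K-y(Y)\le K-\mu$, and so
$$\mu+\tau-\frac{\lambda N}K\ \ge\ \mu+\frac{\nu(N-\mu)}{K-\mu}-\frac{(\mu+\nu)N}K=\frac{\mu(K-N)}K\Big(1-\frac{\nu}{K-\mu}\Big)\ge0 .$$

Let $\bar\delta_N=(1-N/K)\delta_N+(N/K)\delta_{N-1}$, which lies in $[0,\alpha]$ by Lemma 1. Since $\delta_{N-1}\ge\delta_N$, the claim and (11) give $\Gamma_A\ge\lambda\bar\delta_N-N\delta_{N-1}$. Equation (7) states that $\bar\delta_N-N\delta_{N-1}=\alpha-\psi_N$. Therefore
$$\psi_N+\Gamma_A\ \ge\ \alpha+(\lambda-1)\bar\delta_N\ \ge\ \alpha\min(1,\lambda). \tag{12}$$

Finally, (4) and (8) give
$$v_r(Y)-\beta v(Y)=\sum_Aw_A\psi_{|A\cap Y|}-\alpha\,d(Y).$$
Add $\Gamma$ to both sides and apply (12) to each $A$. The terms in $d(Y)$ cancel, leaving
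$$v_r(Y)-\beta v(Y)+\Gamma\ \ge\ \alpha\Big(\sum_Aw_A\min(1,y(A))-\sum_jd_jy_j\Big)=\alpha\,z_{\rm LP}.$$
Together with $\Gamma\le K\Delta(Y)$, this proves (10). Q.E.D.

All that we need to know about $z_W$ is that it is at most $v(Y)$ and at most $v(\emptyset)$. Thus (10) implies
$$z_{\rm LP}-v_r(Y)\le\theta_K\,(z_{\rm LP}-z_W)+K\Delta(Y). \tag{13}$$

**THEOREM 1.** *In* (P⁰) *with $K\ge2$, the bound $z_{\rm LP}$ has error $H\le\theta_K$.*

**PROOF.** Apply (13) to a set $Y$ that maximizes $\Phi$. Then $\Delta(Y)=0$ and $v_r(Y)\le z$. Q.E.D.

**THEOREM 2.** *In* (P⁰) *with $K\ge2$, the interchange-drop heuristic returns a set $S$ with*
$$z_{\rm LP}-v(S)\le(\theta_K+\epsilon)(z_{\rm LP}-z_W).$$
*In particular, $G\le\theta_K+\epsilon$.*

**PROOF.** We have $\Phi(Y^0)=0$. Since every $\delta_N$ is at most $\alpha$,
$$\sum_{l=0}^{M-1}\Delta(Y^l)=\Phi(Y^M)\le\alpha\sum_{j\in Y^M}\big(v(\{j\})-v(\emptyset)\big)\le K(z-z_W).$$
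The set chosen in Step 3 therefore satisfies $K\Delta(Y)\le\epsilon(z-z_W)\le\epsilon(z_{\rm LP}-z_W)$. Now use (9) and (13). Q.E.D.

Table 1 compares $\theta_K$ with the error for the reference $z_R$.

**TABLE 1.** *Worst-Case Errors of the Strong Relaxation*

| $K$ | 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Locations kept, $r$ | 1 | 1 | 2 | 2 | 5 | $0.459K$ |
| $\theta_K$, for (P⁰) with reference $z_W$ | 0.500 | 0.667 | 0.698 | 0.722 | 0.760 | 0.788 |
| $[(K-1)/K]^K$, for (P) with reference $z_R$ | 0.250 | 0.296 | 0.316 | 0.328 | 0.349 | 0.368 |

**LEMMA 3.** *For $K\ge2$ we have $\theta_K\le\theta-1/(20K)$. Moreover, $\theta_K\to\theta$ as $K\to\infty$.*

**PROOF.** Let $b=-K\ln a$, so that $b\ge1+1/(2K)$. With $s=1-r/K$, the ratio in (6) equals
$$g_b(s)=1-s+se^b-e^{bs}=\sum_{l\ge2}\frac{b^l(s-s^l)}{l!}.$$
On $[0,1]$ the series gives $g_b\ge b^2g_1\ge(1+1/K)g_1$. The function $g_1$ attains its maximum $1-\theta$ at $s=\ln(e-1)$, and $|g_1''|\le e$. Some multiple of $1/K$ lies within $1/(2K)$ of this point. Hence
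$$\alpha_K\ge\Big(1+\frac1K\Big)\Big(1-\theta-\frac e{8K^2}\Big)=1-\theta+\frac1K\Big(1-\theta-\frac{e(K+1)}{8K^2}\Big).$$
For $K\ge3$ the last parenthesis exceeds $0.211-0.152>1/20$. For $K=2$ we have $\theta_2=1/2$. The limit follows because $g_b\to g_1$ uniformly on $[0,1]$. Q.E.D.

We can now return to the original problem. The cases $K\le2$ are solved by enumeration.

**THEOREM 3.** *In* (P) *with $K\ge3$, the bound $z_B$ has error $H\le\theta_{K-1}<\theta$. A set with error $G<\theta$ can be found deterministically in time polynomial in the size of the data.*

**PROOF.** Run the heuristic with $\epsilon=1/(20K)$ on each of the $n$ subproblems of Proposition 2(b), and keep the best solution $S$. Consider the subproblem whose relaxation has value $z_B$. Its worst value is at least $z_W$ and its optimal value is at most $z$. Theorems 1 and 2, applied to it, give
$$z_B-z\le\theta_{K-1}(z_B-z_W),\qquad z_B-v(S)\le(\theta_{K-1}+\epsilon)(z_B-z_W).$$
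By Lemma 3, $\theta_{K-1}+\epsilon<\theta$. Now apply (3). Q.E.D.

The bounds on $H$ are tight. We use the matrices of [8, Theorem 4] with a uniform fixed cost, as Guha and Khuller [13] did for the metric problem. The cost is chosen so that opening $K$ accounts is worth exactly as much as opening none.

**THEOREM 4.** *For each $K\ge2$, the supremum of the error of $z_{\rm LP}$ over instances of* (P⁰) *with limit $K$ is $\theta_K$. The supremum of the error of $z_B$ over instances of* (P) *with $K\ge3$ is $\theta$.*

**PROOF.** Let $n=Kt$ and $m=\binom nt$. Let the rows of $C$ be all 0-1 vectors with $t$ ones, and let $c_{i0}=0$. Any $s$ locations cover the fraction
$$h_t(s)=1-\binom{n-s}{t}\Big/\binom nt=1-\prod_{l=0}^{s-1}\frac{n-t-l}{n-l}$$
of the rows. The function $h_t$ is concave on the integers $0,\dots,K$, with $h_t(0)=0$, and $h_t(s)\to1-a^s$ as $t\to\infty$.

Set $d_j=m\,h_t(K)/K$ for all $j$. A set of size $s\le K$ has value $m\,[h_t(s)-s\,h_t(K)/K]\ge0$. Thus $z_W=0$ and $z/m\to\alpha_Ka^K$. The solution $y_j=1/t$ shows that $z_{\rm LP}/m\ge1-h_t(K)$, which tends to $a^K$. Hence $\liminf_t H\ge1-\alpha_K$, and Theorem 1 completes the first part.

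For the second part, convert the same instance by Proposition 2(a). Fix $y_0=1$ and take $y_j=a/t$ for $j\ne0$. This gives $z_B/m\ge a\,(1-h_t(K))$, so that $\liminf_tH\ge1-\alpha_K/a$. The last quantity tends to $\theta$ as $K\to\infty$, and Theorem 3 gives the reverse inequality. Q.E.D.

## 4. Limits on All Polynomial-Time Methods

Theorem 4 leaves open the possibility that a different method does better. In this section $K$ is part of the input. By a *polynomial method with error $\gamma$* we mean a deterministic polynomial-time algorithm that always returns a solution with $G\le\gamma$, or one that always returns an upper bound with $H\le\gamma$. We construct instances of (P⁰). Proposition 2(a) carries the conclusions over to (P).

A lower bound in the ideal measure needs more than a gap in the optimal value. The instances must also have no very poor solutions.

**LEMMA 4.** *Let $0\le\gamma<1$ and $L-z_0<(1-\gamma)(U-z_0)$. Among instances with $z_W\ge z_0$, a polynomial method with error $\gamma$ distinguishes those with $z\ge U$ from those with $z\le L$.*

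**PROOF.** If $z\ge U$, a solution with $G\le\gamma$ has value at least $(1-\gamma)U+\gamma z_0>L$. If $z\le L$, a bound with $H\le\gamma$ satisfies $(1-\gamma)\bar z\le L-\gamma z_0<(1-\gamma)U$. So we compare the solution value with $L$, or the bound with $U$. Q.E.D.

The exponential time hypothesis (ETH) asserts that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$. We use the following consequence of the main theorem of Manurangsi [18]. *Under ETH, for each fixed $\eta>0$, no polynomial-time algorithm, given a graph and $K$, distinguishes graphs that contain a $K$-clique from graphs in which every $K$ vertices span at most $\eta\binom K2$ edges.*

**THEOREM 5.** *Assume ETH and let $\epsilon>0$. There is no polynomial method with error $3/4-\epsilon$ for* (P) *or* (P⁰). *If exactly $K$ accounts must be opened, and $z$ and $z_W$ are taken over sets of that size, there is no polynomial method with error $1-\epsilon$, even when $d=0$.*

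**PROOF.** Take $\eta=\epsilon/2$. We may assume that $K>1+1/(2\epsilon)$, since smaller cliques can be found by enumeration.

The locations are the vertices of the graph. For each pair of distinct nonadjacent vertices, create a client with value $1$ at these two locations. For each vertex $j$, create a private client with value $(K-1)/2$ at $j$. All other values, including the $c_{i0}$, are zero. Let $d_j$ be the number $n_j$ of other vertices not adjacent to $j$.

If $S$ has $s\le K$ vertices and spans $E(S)$ edges, then
$$v(S)=\frac{s(K-1)}2-\left[\binom s2-E(S)\right]=\frac{s(K-s)}2+E(S)\ge0 .$$
A $K$-clique gives $z\ge\binom K2$. In the other case,
$$z\le\frac{K^2}8+\eta\binom K2=\Big(\frac14+\frac1{4(K-1)}+\frac\epsilon2\Big)\binom K2<\Big(\frac14+\epsilon\Big)\binom K2 .$$
Lemma 4 applies with $z_0=0$.

For the last assertion, set $d=0$ and give the private client of $j$ the value $n-n_j$. Every $K$-set then has value $z_0+E(S)$, where $z_0=nK-\binom K2$. Apply Lemma 4 with $U=z_0+\binom K2$ and $L=z_0+\eta\binom K2$. Q.E.D.

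Thus, under ETH, the $K$-median form of the problem has no good polynomial method. The freedom to drop accounts in Step 4 is essential.

To close the gap between $3/4$ and $\theta$ we use random instances. Fix integers $t\ge3$ and $D\ge1$, and a distribution $Q$ on $\{1,\dots,t\}^t$. Let $n$ be a multiple of $t$. Consider two ways of generating $Dn$ tuples in $J^t$.

- In the *uniform model*, the tuples are independent and uniform.
- In the *planted model*, $J$ is first divided at random into $t$ hidden classes of equal size. For each tuple, independently, we draw $(q_1,\dots,q_t)$ from $Q$ and choose the $l$th entry uniformly from class $q_l$, the $t$ choices being independent.

**HYPOTHESIS (Q).** *Suppose that $Q$ gives positive probability to every tuple and that each pair of its coordinates is uniformly distributed. Then no polynomial-time algorithm identifies the model correctly with probability tending to one under both models as $n\to\infty$.*

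This hypothesis is unproved. It is the form taken, for pairwise uniform distributions, by the stable fixed point prediction of Krzakala and Zdeborová [16]; see Liu, Mohanty and Raghavendra [17] for the general formulation. Kothari et al. [15] prove strong sum-of-squares lower bounds for the related refutation problem.

**THEOREM 6.** *Assume Hypothesis* (Q) *and let $\epsilon>0$. There is no polynomial method with error $\theta-\epsilon$ for* (P) *or* (P⁰).

**PROOF.** Let $t$ be a large constant and let $D=t^2$. Let $Q'$ be a uniformly random permutation of $1,\dots,t$ with probability $1-1/t$, and a uniformly random constant tuple with probability $1/t$. Two coordinates of $Q'$ agree with probability $1/t$, so by symmetry each pair is uniform. Let $Q$ equal $Q'$ with probability $1-1/t$ and be uniform otherwise. Then $Q$ satisfies the conditions of the hypothesis, and it draws a permutation with probability at least $1-2/t$.

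Each of the $m=t^2n$ tuples becomes a client, with value $1$ at the locations in the tuple and $0$ elsewhere. Set
$$K=n/t,\qquad\kappa=1-(1-1/t)^t,\qquad d_j=\kappa m/K .$$
A set $S$ of size $\sigma K$, where $0\le\sigma\le1$, has value $m$ times the fraction of tuples it meets, less $\kappa\sigma m$.

In the uniform model, $S$ meets a tuple with probability $u(\sigma)=1-(1-\sigma/t)^t$. By concavity, $u(\sigma)\ge\kappa\sigma$.

In the planted model, fix the classes and let $f_l$ be the fraction of class $l$ that lies in $S$, so that $\sum_lf_l=\sigma$. When $Q$ draws a permutation, $S$ misses the tuple with probability
$$\prod_{l=1}^t(1-f_l)\le(1-\sigma/t)^t .$$
Thus $S$ meets a tuple with probability at least $u(\sigma)-2/t$. A single class, which has size $K$, meets a tuple with probability at least $1-2/t$.

By Hoeffding's inequality, the probability that some set meets a fraction of the tuples differing from its expectation by more than $1/t$ is at most
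$$2^n\cdot2e^{-2m/t^2}=2^{n+1}e^{-2n},$$
which tends to zero. Put
$$z_0=-\frac{3m}t,\qquad U=m\Big(1-\kappa-\frac3t\Big),\qquad L=m\Big(\max_{0\le\sigma\le1}\,[u(\sigma)-\kappa\sigma]+\frac1t\Big).$$
With probability tending to one, $z_W\ge z_0$ in both models, $z\ge U$ in the planted model, and $z\le L$ in the uniform model. As $t\to\infty$,
$$\frac{L-z_0}{U-z_0}\ \longrightarrow\ e\max_{0\le\sigma\le1}\big[1-e^{-\sigma}-(1-1/e)\sigma\big]=\max_{0\le\sigma\le1}g_1(1-\sigma)=1-\theta .$$
Choose $t$ so that this ratio is less than $1-\theta+\epsilon$. By Lemma 4, a polynomial method with error $\theta-\epsilon$ would distinguish the two models. Q.E.D.

Under Hypothesis (Q), Theorems 3 and 6 show that the best constant error attainable in polynomial time is exactly $\theta$, both for solutions and for upper bounds. Under ETH alone we have shown only that it lies between $3/4$ and $\theta$. We do not know whether improving on $\theta$ is NP-hard.
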